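# $(a,d)$-Cluster Editing is Polynomial-time Solvable for Clusters Larger than $3(a+d)/2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *cluster graph* is a graph whose components, called clusters, are complete. In $(a,d,s)$-Cluster Editing, each vertex may gain at most $a$ edges and lose at most $d$, and the goal is a cluster graph whose clusters have at least $s$ vertices. Abu-Khzam (2017) solved this problem in polynomial time for $s>2(a+d)$, and Gutin and Yeo (2022) did so for $a=d=s=1$. We determine its complexity for all $a,d,s$. Let $\sigma=\lfloor 3(a+d)/2\rfloor$, decreased by one if $a$ and $d$ are both odd and satisfy $a<d$ or $a\equiv d\pmod 4$. The problem is NP-complete if $d\ge1$ and $\max\{s,3\}\le\sigma$, and is in P otherwise. We prove this by (i) reducing the instances above the threshold to weighted independent sets in claw-free graphs, in polynomial time even when $a,d,s$ are part of the input, and (ii) giving a hardness reduction that attains the threshold exactly.

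## 1 Introduction

Cluster Editing asks for the fewest edge additions and deletions, together called *edits*, that turn a graph into a cluster graph. Komusiewicz and Uhlmann [7] began the study of bounds on the number of edits at each vertex. Abu-Khzam [1] bounded additions and deletions separately and introduced a minimum cluster size, which gives the following problem.

Let $a,d\ge0$ and $s\ge1$ be integers. An instance of $(a,d,s)$-Cluster Editing is a graph $G=(V,E)$ with vertex-weights $a^*:V\to\{0,\dots,a\}$ and $d^*:V\to\{0,\dots,d\}$. At each vertex $v$ we may add at most $a^*(v)$ edges and delete at most $d^*(v)$. The question is whether we can reach a cluster graph in which every cluster has at least $s$ vertices. The case $s=1$ is called $(a,d)$-Cluster Editing.

The complexity for $s=1$ is known. The problem is NP-complete when $d\ge2$ [7], and when $d=1$ and $a\ge2$ [1]. It is in P when $d=0$ or $(a,d)=(0,1)$ [1]. Gutin and Yeo [6] showed that the last case, $a=d=1$, is in P. For larger $s$, the best result we know of is Abu-Khzam's polynomial-time algorithm for $s>2(a+d)$ [1, Theorem 2]. In that range, counting common neighbours decides whether two vertices share a cluster.

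Most of the work in [6] concerns 4-cycles. These are possible clusters of size exactly $2(a+d)$, just outside Abu-Khzam's range. This suggests a question. *Is their tractability peculiar to $a=d=1$, or can one go below $2(a+d)$ in general, and if so, how far?*

Call $(a,d)$ *exceptional* if $a$ and $d$ are both odd and, in addition, $a<d$ or $a\equiv d\pmod4$. Define
$$\sigma=\sigma(a,d)=\begin{cases}3(a+d)/2-1&\text{if $(a,d)$ is exceptional,}\\ \lfloor 3(a+d)/2\rfloor&\text{otherwise.}\end{cases}$$
Theorem 8 answers the question: the problem is NP-complete if $d\ge1$ and $\max\{s,3\}\le\sigma$, and in all other cases even the minimum number of edits can be found in polynomial time. The theorem of Gutin and Yeo corresponds to the inequality $\sigma(1,1)=2<3$. Our proof has two stages.

**Stage 1.** An algorithm for $\max\{s,3\}>\sigma$. Apart from one family of boundary cases, the intersection graph of the possible clusters turns out to be claw-free. The boundary cases need a separate exchange argument.

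**Stage 2.** A hardness reduction whose YES-instances have solutions with all clusters of size at least $\sigma$.

Section 2 states the three technical lemmas. Section 3 derives the algorithm and the dichotomy from them, and Section 4 proves them. Section 5 contains some final remarks.

We use the following notation. Let $t=a+d$, $n=|V|$ and $[p]=\{1,\dots,p\}$. A *non-neighbour* of $v$ is a vertex outside the closed neighbourhood $N[v]$. Two sets *meet* if they are not disjoint.

A set $C\subseteq V$ is *admissible* if $|C|\ge s$ and every $v\in C$ has at most $a^*(v)$ non-neighbours in $C$ and at most $d^*(v)$ neighbours outside $C$. A *solution* is a partition of $V$ into admissible sets, its *clusters*. The *cost* of $C$ is the number of non-adjacent pairs in $C$ plus half the number of edges leaving $C$. Thus the total cost of a solution is its number of edits.

In a family of non-empty subsets of $V$, a *cover* is a subfamily that partitions $V$. A *claw* consists of a member $C$, the *centre*, and three pairwise disjoint members $C_1,C_2,C_3$ that meet $C$, the *leaves*.

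## 2 Scheme of the proof

A *complete list* is a family of admissible sets that contains every cluster of every solution. Its covers are exactly the solutions. An admissible set containing $v$ differs from $N[v]$ in at most $t$ vertices, so for fixed $a$ and $d$ we can simply list all admissible sets. The first lemma removes the dependence of the exponent on $t$.

**Lemma 1.** *If $\max\{s,3\}\ge3t/2$, then a complete list can be computed in polynomial time, with $a,d,s$ part of the input.*

The second lemma treats the only cases above the threshold in which claws can occur.

**Lemma 2.** *Let $a<d$ both be odd and let $s=3t/2$. Given a complete list, we can find a solution of minimum cost, or decide that there is none, in time polynomial in $n$ and the length of the list.*

The third lemma is Stage 2.

**Lemma 3.** *Fix $a$ and $d$ with $d\ge1$ and $\sigma\ge3$. For every $s\le\sigma$, $(a,d,s)$-Cluster Editing is NP-hard, even if $a^*(v)=a$ and $d^*(v)=d$ for all $v$.*

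## 3 Polynomial-time algorithm above the threshold

Suppose that admissible sets $C$ and $C'$ share a vertex $v$. Every vertex of $C\setminus C'$ is a non-neighbour of $v$ inside $C$ or a neighbour of $v$ outside $C'$. Hence
$$|C\setminus C'|\le t.\tag{1}$$

**Lemma 4.** *Let admissible sets form a claw with centre $C$ and leaves $C_1,C_2,C_3$. Then $3\le|C|\le3t/2$. If $|C|=3t/2$, then*

1. *the sets $I_i=C\cap C_i$ have size $t/2$ and partition $C$;*
2. *$N[v]\subseteq C\cup C_i$ for every $v\in I_i$;*
3. *$dt/2$ is even.*

*Proof.* The sets $I_i$ are disjoint and non-empty, and $|I_i|\ge|C|-t$ by (1). So $|C|\ge3$ and $|C|\ge3(|C|-t)$, which gives the bounds.

If $|C|=3t/2$, then $|I_i|=|C|-t$ for all $i$, and part 1 follows. As (1) is tight, every $v\in I_i$ has exactly $d$ neighbours in $C\setminus I_i$. It can have no further neighbour outside $C_i$, which proves part 2. Finally, the edges between different sets $I_i$ form a $d$-regular graph on $3t/2$ vertices, which proves part 3. ∎

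A graph is *claw-free* if it has no induced $K_{1,3}$. We use the theorem of Minty [8], as corrected by Nakamura and Tamura [9], that a maximum weight independent set of a claw-free graph can be found in polynomial time.

**Lemma 5.** *Let $\mathcal F$ be a family of non-empty subsets of $V$, possibly with repetitions, with non-negative costs and without a claw. In polynomial time we can find a cover of minimum cost or decide that there is no cover.*

*Proof.* The intersection graph of $\mathcal F$ is claw-free. Give $C\in\mathcal F$ the weight $M|C|-\operatorname{cost}(C)$, where $M$ exceeds the sum of all costs. A maximum weight independent set covers as many vertices of $V$ as possible and, subject to this, has minimum cost. ∎

For $a=d=1$, a claw would have $|C|=3=3t/2$, contrary to part 3 of Lemma 4. So Lemmas 4 and 5 already give the main theorem of [6].

**Lemma 6.** *If $\max\{s,3\}>\sigma$, then we can find a solution of minimum cost, or decide that there is none, in polynomial time, with $a,d,s$ part of the input.*

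*Proof.* As $\max\{s,3\}\ge\sigma+1\ge3t/2$, Lemma 1 provides a complete list. If the list has no claw, we apply Lemma 5.

Otherwise let $C$ be the centre of a claw. Lemma 4 gives
$$3t/2\le\sigma+1\le\max\{s,3\}\le|C|\le3t/2,$$
so equality holds throughout and $(a,d)$ is exceptional. Since $d$ is odd, part 3 of Lemma 4 shows that $4$ divides $t$. Therefore $a\not\equiv d\pmod4$, and so $a<d$. Also $3t/2\ge6$, so $s=3t/2$. Now Lemma 2 applies. ∎

**Lemma 7.** *For fixed $a$ and $d=0$, we can find a solution of minimum cost, or decide that there is none, in polynomial time.*

*Proof.* Every cluster is a union of components of $G$. If it contains at least two components, then each has at most $a$ vertices and the cluster has at most $2a$. So every component with more than $a$ vertices must be a cluster by itself.

Give each other component $K$ the *type* $(|K|,b_K)$, where $b_K=\min_{v\in K}(|N[v]|+a^*(v))\le2a$. A union of such components is admissible exactly when its size is at least $s$ and at most each of the numbers $b_K$. The cost of a solution is $\sum_C\binom{|C|}2-|E|$, so only the types matter. There are boundedly many types and boundedly many ways to form a cluster from them. Dynamic programming over the numbers of unused components of each type therefore takes polynomial time. ∎

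We can now state the dichotomy.

**Theorem 8.** *Let $a,d\ge0$ and $s\ge1$. If $d\ge1$ and $\max\{s,3\}\le\sigma(a,d)$, then $(a,d,s)$-Cluster Editing is NP-complete, even for the constant weights $a$ and $d$. Otherwise it is solvable in polynomial time, and so is the problem of minimizing the number of edits. A single polynomial-time algorithm handles all triples with $\max\{s,3\}>\sigma(a,d)$.*

*Proof.* Membership in NP is clear. Now combine Lemmas 3, 6 and 7. ∎

## 4 Complete lists, the boundary cases and the hardness reduction

We prove the lemmas of Section 2 in turn. The first proof uses exhaustive sampling, a method of Arora, Karger and Karpinski [2] that was applied to correlation clustering in [4]. Here it recovers each cluster exactly.

**Lemma 1.** *If $\max\{s,3\}\ge3t/2$, then a complete list can be computed in polynomial time, with $a,d,s$ part of the input.*

*Proof.* Let $r=145$. For every $c\in[n]$ and every $(u_1,\dots,u_r)\in V^r$, put $\theta=(c-a+d)/(2c)$ and compute
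$$C'=\{v: u_i\in N[v]\text{ for more than }\theta r\text{ indices }i\},\qquad C''=\{v:|N[v]\cap C'|>\theta c\}.$$
List all admissible sets $C''$ obtained in this way, and all admissible sets of size at most two.

Let $C$ be a cluster of a solution with $c=|C|\ge3$. Then $c\ge3t/2$. Put $p(v)=|N[v]\cap C|/c$. If $v\in C$, then $p(v)\ge1-a/c$. If $v\notin C$, then $p(v)\le d/c$, because $v$ lies in another cluster. Since $(c-t)/(2c)\ge1/6$, we get
$$p(v)\ge\theta+\tfrac16\ \text{ for }v\in C,\qquad p(v)\le\theta-\tfrac16\ \text{ for }v\notin C.\tag{2}$$
At most $dc$ edges leave $C$, and so
$$\sum_{v\in V}p(v)(1-p(v))\le\sum_{v\in C}(1-p(v))+\sum_{v\notin C}p(v)\le t.$$

Choose $u_1,\dots,u_r$ independently and uniformly from $C$. By (2) and Chebyshev's inequality, $v$ belongs to the symmetric difference $C\triangle C'$ with probability at most $36p(v)(1-p(v))/r$. The expected size of $C\triangle C'$ is thus at most $36t/r\le24c/145<c/6$. So some choice gives $|C\triangle C'|<c/6$, and for this choice (2) yields $C''=C$. ∎

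**Lemma 2.** *Let $a<d$ both be odd and let $s=3t/2$. Given a complete list, we can find a solution of minimum cost, or decide that there is none, in time polynomial in $n$ and the length of the list.*

*Proof.* Put $m=t/2$, so that $s=3m$ and $a<m$. The centre of every claw has exactly $3m$ vertices, so all parts of Lemma 4 apply.

**Claim A:** *Let admissible sets form a claw with centre $C$ and leaves $C_1,C_2,C_3$. In any solution, every cluster that meets $C$ is one of these four sets.*

**Proof of Claim A:** Let $I_i=C_i\cap C$ and $J_i=C_i\setminus C$. By (1), $|C_i|\le m+t$, so $|C_i|=3m$. Let $K$ be an admissible set that meets $C$ and is none of the four sets. As $|K|\ge3m$, it is contained in none of them. Put $x_i=|K\cap I_i|$, $y_i=|K\cap J_i|$, $x=\sum x_i$ and $y=\sum y_i$.

By (1), $x\ge m>a$, so every vertex of $K\setminus C$ has a neighbour in $K\cap C$. Part 2 of Lemma 4 now shows that $|K|=x+y$, and that $y_i>0$ implies $x_i>0$. It also shows that there is no edge between $I_i$ and $J_j$ for $i\ne j$. Hence
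$$y_i>0\ \Rightarrow\ x-x_i\le a,\qquad\qquad x_i>0\ \Rightarrow\ y-y_i\le a.\tag{3}$$

We have $y>0$, since $K\not\subseteq C$. Suppose that only one $y_i$ is positive, say $y_1$. Since $K\not\subseteq C_1$, one of $x_2,x_3$ is positive. Then (3) gives $y\le a$ and $x\le m+a$, so $|K|<3m$, a contradiction. Thus at least two of the $y_i$, and hence at least two of the $x_i$, are positive. From (3) we obtain:

- (i) $x_i\le a<m$ for every $i$;
- (ii) $y\le2a$, and so $x>m$;
- (iii) if all $x_i$ are positive, then $2y\le3a$, and so $x>3m/2$.

Suppose that $K$ is a cluster of a solution. Every cluster meeting $C$ contains at least $m$ of its vertices. By (i) and (ii), exactly one other cluster $K'$ meets $C$. By (i), $K'$ meets every $I_i$. As $K'\ne C$, it is none of the four sets, so (i) applies to $K'$ too. Therefore $K$ also meets every $I_i$. By (iii), each of the disjoint sets $K$ and $K'$ contains more than half of $C$, a contradiction. ⋄

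**Claim B:** *There are no three admissible sets whose pairwise intersections all equal the same set $Z$ with $1\le|Z|\le2m$.*

**Proof of Claim B:** Suppose that there are. Let $p=|Z|$ and $r=3m-p$. From the $i$th set choose a subset $X_i$ of size $r$ disjoint from $Z$. Any two of the $X_i$ lie outside the remaining admissible set, so a vertex of $Z$ has at most $d$ neighbours in their union. As $d$ is odd, it has fewer than $3d/2$ neighbours in $X_1\cup X_2\cup X_3$.

Hence, for some $i$, fewer than $pd/2$ edges join $Z$ to $X_i$. There are at most $a\min\{p,r\}$ non-adjacent pairs between these two sets, so
$$pr-a\min\{p,r\}<pd/2.$$
Note that $3m/2>a+d/2$, because $a<d$. If $p\le r$, then the displayed inequality gives $3m/2\le r<a+d/2$, a contradiction. If $p>r$, then $3m/2<p\le2m$, and the inequality says that
$$f(p)=(3m-p)(p-a)-pd/2$$
is negative. This is impossible, since $f$ is concave, $f(3m/2)>0$ and $f(2m)=0$. ⋄

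Let $\mathcal F$ be the given list, without repetitions. As long as the centre of some claw meets a member outside that claw, delete this member. By Claim A, the list stays complete. Afterwards, every centre meets exactly three other members, namely its leaves.

Form $\mathcal F^*$ by simultaneously replacing every centre $C$ with its three *pieces* $C\cap C_i$. Give one piece the cost of $C$, and the other two cost zero. Pieces of different centres count as different members, even if they are equal as sets. The remaining members are called *ordinary*. Solutions correspond, with the same cost, to those covers of $\mathcal F^*$ that contain all or none of the pieces of each centre.

**Claim C:** *In $\mathcal F^*$, every piece meets exactly one other member. If an ordinary member $K$ meets a member $L$, then $|K\setminus L|\le2m$. Moreover, $\mathcal F^*$ has no claw.*

**Proof of Claim C:** The only members of $\mathcal F$ that meet the piece $I=C\cap C_i$ are $C$ and $C_i$. If $C_i$ is ordinary, then in $\mathcal F^*$ the piece $I$ meets only $C_i$. If $C_i$ is a centre, then $C$ is one of its leaves, and $I$ meets only the corresponding piece of $C_i$.

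If an ordinary member $K$ meets a piece of $C$, then this piece is $K\cap C$. So the second assertion follows from (1).

The centre $K$ of a claw of $\mathcal F^*$ must be ordinary. Replace each leaf that is a piece by the centre it came from. If a centre $C$ of $\mathcal F$ meets $K$, then no third member of $\mathcal F$ meets both, since the leaves of $C$ are disjoint. The three resulting sets are therefore pairwise disjoint. Thus $K$ is a centre in $\mathcal F$, a contradiction. ⋄

For covers $P,Q$ of $\mathcal F^*$, let $\Gamma(P,Q)$ be the intersection graph of the members of $P\triangle Q$. It is bipartite and has no isolated vertex. By Claim C, its degrees are at most two and its pieces have degree one.

Every ordinary vertex $K$ of $\Gamma(P,Q)$ has degree two. Otherwise, say with $K\in P$, the set $K$ is properly contained in an ordinary $K'\in Q$. Then $K'$ meets another member $L$ of $P$, and $K\subseteq K'\setminus L$, contrary to Claim C.

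So the components of $\Gamma(P,Q)$ are cycles and paths, and the pieces are exactly the ends of the paths. The members of $P$ in a component have the same union as the members of $Q$ in it. We may therefore *switch* a component in either cover, replacing one side of the component by the other, and obtain a cover again.

**Claim D:** *Let $I\in P\triangle Q$ be a piece. The other end of the path of $\Gamma(P,Q)$ that starts at $I$ depends only on $I$, and not on $P$ and $Q$.*

**Proof of Claim D:** We can change the cover containing $I$ and the cover avoiding $I$ one at a time. So it suffices to compare $\Gamma(P,Q)$ with $\Gamma(P,R)$, where also $I\in P\triangle R$. Suppose that the two paths end at pieces $I'\ne I''$.

Replace $Q$ and $R$ by the covers obtained from $P$ by switching just the respective path. Then the only pieces in $P\triangle Q$ are $I,I'$, and the only pieces in $P\triangle R$ are $I,I''$. Next switch all cycles of $\Gamma(Q,R)$ in $R$. This changes no piece, so the two paths from $I$ still end at $I'$ and $I''$, and now $\Gamma(Q,R)$ has no cycle.

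Let $K$ be the last vertex of the common initial segment of the two paths. It is not a piece, since a piece meets only one other member. Also $K\in P$, as otherwise its neighbours in both graphs would be the members of $P$ that meet it. Let $K^-$ be its predecessor, and let $F\in Q$ and $F'\in R$ be its distinct successors. Then
$$Z:=K\setminus K^-=K\cap F=K\cap F',$$
and $1\le|Z|\le2m$ by Claim C. Each of $F,F'$ meets two other members, so both are ordinary.

Put $A=F\setminus K$ and $B=F'\setminus K$. Claim B, applied to $K,F,F'$, gives $A\cap B\ne\emptyset$. As $F$ and $F'$ have degree two, each of $A$ and $B$ lies in a single member of $P$. Hence $A\cup B\subseteq L$ for one member $L\in P$, which is ordinary because it meets $F$ and $F'$.

A vertex of $Z$ has at most $d$ neighbours in $A\cup B$, and at most $a$ non-neighbours in each of $A$ and $B$. Thus
$$|A\cup B|\le2a+d<3m\le|L|.$$
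Choose $w\in L\setminus(A\cup B)$, and let $H\in Q$ and $H'\in R$ contain $w$. Since $L$ has degree two in both graphs, $L\setminus A\subseteq H$ and $L\setminus B\subseteq H'$.

The members $F$ and $F'$ are distinct and meet, so they are vertices of $\Gamma(Q,R)$. Both have degree two there, so neither contains the other. Hence $A\setminus B$ and $B\setminus A$ are non-empty. It follows that $F$ meets $H'$ and $F'$ meets $H$. Finally, $H$ and $H'$ share $w$, and they are distinct because $H$ is disjoint from $F$. So $FF'HH'F$ is a cycle of $\Gamma(Q,R)$, a contradiction. ⋄

Use Lemma 5 to find a cheapest cover $P_0$ of $\mathcal F^*$. If there is no cover, there is no solution. Call a piece $I$ *free* if $I\in P_0\triangle Q$ for some cover $Q$, and let $\delta(I)$ be the minimum of $\operatorname{cost}(Q)-\operatorname{cost}(P_0)$ over such covers. Lemma 5 tests whether $I$ is free and finds a minimizing cover: delete $I$ if $I\in P_0$, and otherwise delete the other member meeting $I$.

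By Claim D, the free pieces fall into pairs $\{I,I'\}$, and any two covers disagree on both pieces of a pair or on neither. In particular, $\delta(I)=\delta(I')$.

**Claim E:** *For every set $S$ of these pairs, there is a cover $Q$ such that the pieces in $P_0\triangle Q$ are exactly those occurring in $S$. The minimum cost of such a cover is $\operatorname{cost}(P_0)+\sum_{\{I,I'\}\in S}\delta(I)$.*

**Proof of Claim E:** For any such $Q$, the difference $\operatorname{cost}(Q)-\operatorname{cost}(P_0)$ is the sum of the changes caused by switching single components of $\Gamma(P_0,Q)$ in $P_0$. A cycle contributes at least zero, and the path from $I$ to $I'$ contributes at least $\delta(I)$. This proves the lower bound.

We attain it by induction, starting with $P_0$ for $S=\emptyset$. Let $Q$ attain it for $S$, and let $\{I,I'\}\notin S$. Take a cover $R$ that attains $\delta(I)$. Switch the path of $\Gamma(Q,R)$ from $I$ to $I'$ in both covers, obtaining $Q'$ and $R'$. Then $Q'$ has the pieces required for $S\cup\{\{I,I'\}\}$. Since $\operatorname{cost}(R')\ge\operatorname{cost}(P_0)$,
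$$\operatorname{cost}(Q')=\operatorname{cost}(Q)+\operatorname{cost}(R)-\operatorname{cost}(R')\le\operatorname{cost}(Q)+\delta(I).$$
This proves the claim. ⋄

To finish, introduce a 0/1 variable for each piece, recording whether the piece is used. By Claim E, the assignments that come from covers are described by fixing the non-free variables and imposing one constraint $x=y$ or $x\ne y$ on each pair. The minimum cost is a constant plus one term for each pair.

Add the constraints that the three pieces of each centre have equal values. Every connected component of the resulting system has at most two satisfying assignments. If some component has none, there is no solution. Otherwise choose a cheapest assignment in each component, and construct the cover as in the proof of Claim E. ∎

The last proof shares its outline with Abu-Khzam's reduction for $(a,d)=(2,1)$ [1]: one gadget either stays whole or falls apart, and another singles out one of three inputs. Observation (4) below and the use of a clique to exhaust a deletion weight also appear in [1]. For $(a,d)=(0,2)$, our gadgets resemble those for partitioning into triangles in [10]. The new task is to make every cluster reach size $\sigma$.

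**Lemma 3.** *Fix $a$ and $d$ with $d\ge1$ and $\sigma\ge3$. For every $s\le\sigma$, $(a,d,s)$-Cluster Editing is NP-hard, even if $a^*(v)=a$ and $d^*(v)=d$ for all $v$.*

*Proof.* We reduce from the following NP-complete problem [5]. Given a family of triples in which every element of the ground set occurs exactly three times, decide whether some subfamily partitions the ground set. We construct a graph that has a solution for $s=\sigma$ if the answer is yes, and no solution even for $s=1$ if the answer is no.

The assumptions imply that $t\ge3$ or $(a,d)=(0,2)$, and that $q:=\sigma-t$ satisfies $1\le q\le t/2$. All addition weights are $a$. All deletion weights are $d$ unless stated otherwise, and we remove the exceptions at the end.

If $u$ and $v$ lie in different clusters, then each vertex of $N[u]\cap N[v]$ lies outside one of these two clusters. Hence, in every solution,
$$|N[u]\cap N[v]|>2d\ \Rightarrow\ u\text{ and }v\text{ share a cluster}.\tag{4}$$

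There will be a gadget for each triple and a gadget for each element. Each gadget contains three disjoint cliques, its *ports*, of sizes between $q$ and $t$. Whenever a triple contains an element, we connect a port of the one gadget to a port of the other by a wire. Every port is used exactly once.

**Wires.** A wire between ports $B_0$ and $B_4$ consists of three new cliques $B_1,B_2,B_3$ of size $t$. Label the vertices of each of the five cliques by distinct elements of $\mathbb Z_t$. Join $x\in B_i$ to $y\in B_{i+1}$ when $y-x\in\{0,\dots,d-1\}$. For two consecutive cliques, a vertex of one has at most $d$ neighbours and at most $a$ non-neighbours in the other. Both bounds are attained if the other clique has size $t$.

**Claim A:** *In every solution, either $B_0\cup B_1$ and $B_2\cup B_3$ are clusters, or $B_1\cup B_2$ and $B_3\cup B_4$ are clusters.*

**Proof of Claim A:** Let $u,v\in B_2$ have consecutive labels. If $t\ge3$, then $|N[u]\cap N[v]|\ge t+2(d-1)>2d$. If $(a,d)=(0,2)$, then $|N[u]\cap N[v]|=6>2d$. By (4), $B_2$ lies in one cluster $K$.

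A vertex outside $B_1\cup B_2\cup B_3$ has $t>a$ non-neighbours in $B_2$, so it is not in $K$. A vertex of $B_1$ already has $a$ non-neighbours in $B_2$, so $K$ cannot meet both $B_1$ and $B_3$. By symmetry, assume that $K$ misses $B_3$. Then every vertex of $B_2\cup B_3$ loses $d$ edges between these two cliques, and must keep all its other edges. Thus $K=B_1\cup B_2$, and $B_3\cup B_4$ lies in one cluster. Any further vertex of that cluster would have $t$ non-neighbours in $B_3$. ⋄

Call the port that shares a cluster with a part of the wire *taken*, and the other port *released*. A vertex of a released port loses $d$ edges to the wire, so it keeps all its edges inside its gadget.

**Claim B:** *There is a graph on $\sigma$ vertices, partitioned into three ports, in which every vertex has at most $d$ neighbours and at most $a$ non-neighbours outside its port, and every port has an edge to another port.*

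**Proof of Claim B:** Take the residue classes modulo 3 of $[\sigma]$ as the ports. Let $T$ be the complete tripartite graph between them. For some integer $m$, the pair $(\sigma,t)$ is one of
$$(3m,\,2m),\qquad(3m+1,\,2m+1),\qquad(3m-1,\,2m).$$
In each case the ports have sizes between $q$ and $t$, and all degrees of $T$ are $t-1$ or $t$. In the last two cases the vertices $1$ and $\sigma$ have degree $t-1$.

Let $\varepsilon$ be the number of odd integers among $a$ and $d$. We remove $\varepsilon$ matchings from $T$. If $\varepsilon\ge1$, remove $M_1=\{\{1,2\},\{3,4\},\dots\}$. If $\varepsilon=2$, also remove $M_2=\{\{2,3\},\{4,5\},\dots\}$, including the edge $\{\sigma,1\}$ when $\sigma=3m$. In this last situation $(a,d)$ is not exceptional, so $m$ is even and $M_2$ is indeed a matching.

What remains of $T$ has maximum degree at most $t-\varepsilon=2(\lfloor a/2\rfloor+\lfloor d/2\rfloor)$. By Petersen's 2-factor theorem (see [3]), a graph of maximum degree at most $2k$ splits into $k$ edge-disjoint subgraphs of maximum degree at most two. Split the remainder in this way. As the edges between ports, take $\lfloor d/2\rfloor$ of the subgraphs, together with $M_1$ if $d$ is odd. The chosen edges of $T$ form a graph of maximum degree at most $d$, and the others form a graph of maximum degree at most $a$.

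If $d\ge2$, every vertex has at least $t-1-a\ge1$ neighbours in other ports. If $d=1$, then $\sigma\ge4$, and the edges $\{1,2\}$ and $\{3,4\}$ touch all three ports. ⋄

This graph is the *triple gadget*. No edge of it can join a released port to a taken port. So in every solution its ports are all taken or all released.

**Element gadgets.** Put $h=1$ if $a<d$, and $h=2$ if $a\ge d$. The gadget consists of ports $X_1,X_2,X_3$ of size $q$, with no edges between them, and a further clique $J$ of size $\sigma-hq$. For $j\in J$, let $d^*(j)$ be the largest number of neighbours that $j$ has in a union of $3-h$ ports.

**Claim C:** *The edges between $J$ and the ports can be chosen so that:*

- (i) *every port vertex has exactly $d$ neighbours in $J$;*
- (ii) *every $j\in J$ has $d^*(j)\le d$, and has at most $a$ non-neighbours in any union of $h$ ports;*
- (iii) *some $j\in J$ has more than $d^*(j)$ neighbours in every union of $4-h$ ports;*
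- (iv) *either every $j\in J$ has a neighbour in every port, or some $j\in J$ has $d^*(j)=0$.*

**Proof of Claim C:** Arrange $J$ on a circle. To *join a sequence of vertices cyclically* to $J$ means to join the first to $d$ consecutive vertices of $J$, the second to the next $d$, and so on. We have $|J|=t\ge d$ if $h=1$, and $|J|=t-q\ge t/2\ge d$ if $h=2$. So this is always possible, and (i) will hold in each case below. Let $\beta_i(j)$ be the number of neighbours of $j$ in $X_i$.

*Case 1: $a\ge d$.* Join $X_1$ cyclically to $J$, and copy the same edges for $X_2$ and $X_3$. The common value $\beta(j)$ of the $\beta_i(j)$ is the floor or the ceiling of
$$\frac{qd}{t-q}=d-(t-2q)\frac d{t-q}.$$
Hence $d-(t-2q)\le\beta(j)\le d$. So $d^*(j)=\beta(j)\le d$, and the number of non-neighbours of $j$ in two ports is $2(q-\beta(j))\le2q-\beta(j)\le a$. Any $j$ with $\beta(j)>0$ satisfies (iii). Any $j$ with $\beta(j)=0$ has $d^*(j)=0$, which gives (iv).

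*Case 2: $a<d$ and $q=1$.* Here $d\ge2$. Join the three port vertices to the same $d$ vertices of $J$. These have deletion weight 2 and satisfy (iii). The other $a$ vertices of $J$, if there are any, have deletion weight 0 and one non-neighbour in each port. So (ii) and (iv) hold as well.

*Case 3: $a<d$ and $q\ge2$.* Join all $3q$ port vertices cyclically to $J$, one port after another. Each $\beta_i(j)$ is the floor or the ceiling of $qd/t$, and $\sum_i\beta_i(j)\le\lceil3qd/t\rceil$. As $qd\ge2d>t$, every $\beta_i(j)$ is positive, which gives (iii) and (iv). Also $q-\beta_i(j)\le\lceil qa/t\rceil\le a$.

It remains to show that any two of the $\beta_i(j)$ have sum at most $d$. For even $d$, this follows from $qd/t\le d/2$. Let $d$ be odd. Then $t$ is odd or $(a,d)$ is exceptional, so $2q\le t-1$. Since $3d>t$,
$$\frac{3qd}t\le\frac{3d}2-\frac{3d}{2t}\le\frac{3d-1}2.$$
Thus $\sum_i\beta_i(j)\le(3d-1)/2$. If two of the terms had sum at least $d+1$, then one would be at least $(d+1)/2$, and so the third would be at least $(d-1)/2$. The total would be at least $(3d+1)/2$, a contradiction. ⋄

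**Claim D:** *In every solution, exactly $h$ ports of each element gadget are released.*

**Proof of Claim D:** All edges between $J$ and a taken port are deleted. By (iii), at least $h$ ports are released.

A released port shares a cluster with all its neighbours in $J$. By (iv), either these neighbours form all of $J$, or the clique $J$ contains a vertex that loses no edge. In both cases, $J$ and all released ports lie in one cluster. If more than $h$ ports were released, this cluster would have at least $\sigma+q$ vertices. A vertex of a released port has $q-1+d$ neighbours in it, and so would have at least $\sigma-d=a+q>a$ non-neighbours in it. ⋄

Suppose that the constructed graph has a solution for $s=1$. For each triple, the three element ports wired to its gadget are all taken or all released. Select the triple if they are released and $h=1$, or if they are taken and $h=2$. By Claim D, every element lies in exactly one selected triple.

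Conversely, suppose that some selected triples partition the ground set. Declare the element ports taken or released according to the same rule, and give the other end of each wire the opposite state. Form the following clusters.

- For each wire, use the two corresponding sets of Claim A. They have at least $q+t=\sigma$ vertices. A vertex of a taken port loses at most $d$ edges in its gadget, by Claims B and C. The other bounds follow from the definition of a wire.
- For each triple gadget with released ports, use the whole gadget. It has $\sigma$ vertices, and each loses exactly its $d$ edges to a wire. Claim B bounds the additions.
- For each element gadget, use $J$ together with its $h$ released ports. This set has $\sigma$ vertices. A port vertex loses $d$ edges and gains $\sigma-q-d=a$. The vertices of $J$ satisfy their bounds by Claim C(ii).

These sets form a solution for $s=\sigma$.

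Finally, we make the weights constant. For each $j$ with $d^*(j)<d$, add a new clique of size $2t+1$, join $j$ to $d-d^*(j)$ of its vertices, and reset the deletion weight of $j$ to $d$. By (4), the new clique lies in one cluster. Every other vertex has more than $a$ non-neighbours in it, so it is a cluster of every solution. It is admissible for $s=\sigma$, and separating it leaves $j$ exactly its former deletion weight. Both directions of the reduction are therefore preserved. ∎

## 5 Discussion

Theorem 8 replaces the sufficient condition $s>2(a+d)$ of [1] by the exact threshold. It also shows that the parity argument behind the case $a=d=1$ applies to all odd $a\equiv d\pmod 4$: a claw at $s=3t/2$ would require a regular graph of odd degree and odd order. Gutin and Yeo asked for a shorter treatment of 4-cycles, and Lemmas 4 and 5 give one, at the price of relying on the algorithm for claw-free graphs.

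We made no attempt to optimize running times, and the list in Lemma 1 is far too long for practical use. It would be interesting to find an algorithm of small polynomial degree for $3(a+d)/2<s\le2(a+d)$. We also leave open the exact threshold when, as in [7], additions and deletions at a vertex share a single bound.
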